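\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.15in]{geometry}

\let\epsilon\varepsilon
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\Sph{\mathbb S}
\def\E{{\bf E}}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\def\cB{\mathcal B}
\def\cF{\mathcal F}
\def\cU{\mathcal U}
\def\db{\bar d}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{remark}[1][Remark.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\begin{document}
\title{Counting the features needed to classify ergodic time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The telescope distance of Ryabko and Mary adds up the advantages that binary classifiers achieve on windows of growing length. We ask how many real-valued features of a window a linear classifier needs for its error to vanish on every pair of stationary ergodic distributions. The features may be discontinuous, randomised, and different for each window length. Under any prescribed mixing rate one feature is enough. Under ergodicity alone no finite number is. To separate all pairs whose $r$-dimensional marginals differ, over an alphabet $A$, exactly $|A|^r-|A|^{r-1}$ features are needed. Moreover, every classifier of fixed architecture is, at infinitely many lengths, hardly better than guessing on some pair that is easy to tell apart from a window of fixed length. The lower bounds hold already for codings of i.i.d.\ processes. They follow from a Borsuk--Ulam theorem for limits of statistics, which assumes neither continuity of the limit nor uniform convergence.
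\end{abstract}

\section{Introduction}
A common way to apply a classification method to time series is to replace each series by a short list of numerical features, and to classify the lists (see, e.g., \cite{Lubba}). The length of the list is usually fixed, however long the series. It is natural to ask whether such a method can be universal, that is, whether it can tell apart any two time-series distributions from long enough samples.

The question arises from the work of Ryabko and Mary \cite{RM}. Given a set $\cH_k$ of classifiers on windows of length $k$, for each $k$, they define the \emph{telescope distance}
$$
D_{\bf H}(\rho,\rho')=\sum_{k\ge1}w_k\,d_{\cH_k}(\rho,\rho'),\qquad
d_{\cH_k}(\rho,\rho')=\sup_{h\in\cH_k}|\E_\rho h-\E_{\rho'}h|,
$$
with summable weights $w_k$. Their main example is the set of half-spaces in a feature space. The best classifier in $\cH_k$ has error $(1-d_{\cH_k})/2$, and they stress that this error may stay large without harming their algorithms. Indeed, over a finite alphabet, thresholds on one injective feature already make $D_{\bf H}$ a metric. On the other hand, distinct ergodic distributions are mutually singular, so with rich enough sets $\cH_k$ the error tends to zero. How large must the feature space be for this to happen?

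One might expect a dimension count to settle the matter. For each fixed $k$, the Borsuk--Ulam theorem produces two distributions that the features confuse. But this pair depends on $k$, whereas consistency is a statement about each fixed pair. The gap is real: a single feature can store an estimate of the whole distribution in its digits. We show that this works for all processes with a prescribed mixing rate, in particular for the geometrically mixing ones considered in \cite{RM}.

In this work we show that for stationary ergodic distributions no such encoding saves even one feature. The $r$-dimensional marginals of stationary processes over an alphabet $A$ form a polytope of dimension $m_r=|A|^r-|A|^{r-1}$. Suppose that we want to separate all ergodic pairs whose $r$-dimensional marginals differ. Then linear classifiers on $p$ features can achieve vanishing error if and only if $p\ge m_r$. The best worst-case advantage is exactly $1/m_r$ with one feature, and exactly $1-1/m_r$ with $m_r-1$ features (Theorem~\ref{th:exact}). If $r$ is not fixed, the worst-case advantage is zero for every $p$. This remains true for decision trees, polynomial kernels and ReLU networks of fixed size (Theorem~\ref{th:zero}). Corresponding limits follow for feature-based solutions of the three-sample problem and of clustering (Theorem~\ref{th:three}).

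The lower bounds have three ingredients. The first is a topological quantity attached to a set of classifiers, which we call its \emph{width}; it describes what the Borsuk--Ulam theorem gives at one window length. The second, and main, ingredient is Theorem~\ref{th:main}. It applies to arbitrary sets $\cH_k$, and says that the bound given by the width is met at infinitely many lengths by \emph{one} pair of ergodic processes. The third is a bound on the width of half-spaces and of their Boolean combinations. We do not bound the width of general classes of finite VC dimension, and we make no claim about those.

The closest earlier results concern quantities that can be consistently estimated from a sample path, called \emph{finitely observable}. Ornstein and Weiss \cite{OW07} proved that entropy is the only finitely observable isomorphism invariant; see also \cite{GH}. Homogeneity cannot be tested consistently \cite{OW90}, even for B-processes \cite{Ryabko10}, and neither can the independence of two ergodic processes \cite{Yao26}. These results exclude invariants or particular tests. Here the statistics are arbitrary and need not converge, the classification problem itself is solvable, and the obstruction lies only in the number of statistics. On the positive side, finitely many features suffice for smooth parametric families \cite{Shalizi}. The Borsuk--Ulam theorem is a classical source of lower bounds for continuous features \cite{DHM}, and has recently been used in learning theory \cite{CCMY,CMW,FHV}. In particular, our width is an approximate version of the spherical dimension of \cite{CMW}. To our knowledge, it has not been used before against pointwise consistency over ergodic processes.

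{\bf Organisation.} Section~\ref{s:def} fixes the notation. Section~\ref{s:bu} introduces the width and proves the general theorem, and Section~\ref{s:width} bounds the width of linear classifiers. Section~\ref{s:num} determines the number of features. Section~\ref{s:three} treats the three-sample problem and clustering. Section~\ref{s:mix} shows that one feature suffices when a mixing rate is known.

\section{Notation and definitions}\label{s:def}
Let $A$ be a finite alphabet with $|A|\ge2$. (The lower bounds carry over to larger domains, such as $\R$, by considering only $A$-valued processes.) Denote by $\cS$ the convex set of stationary distributions on $A^\Z$, and by $\mu|_k$ the distribution of $X_{1..k}$ under $\mu\in\cS$. The set $\cS$ is compact in the weak topology, which is that of convergence of all the marginals $\mu|_k$.

We write $Ph=\int h\,dP$ and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. For a nonempty set $\cH$ of measurable $[0,1]$-valued functions, the \emph{advantage} of $\cH$ on $P,Q$ is
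$$
d_\cH(P,Q):=\sup_{h\in\cH}|Ph-Qh|.
$$
It is a pseudometric, it is jointly convex, and it is at most $\|P-Q\|$. If $\cH$ is defined on $A^k$ and $\mu,\nu\in\cS$, then $d_\cH(\mu,\nu)$ stands for $d_\cH(\mu|_k,\nu|_k)$.

A \emph{feature map} with $p$ features is a map $\psi_k:A^k\to\R^p$, which may be randomised. That is, $\psi_k$ is a Markov kernel: it uses fresh randomness each time it is applied, and the classifier sees only its output. For a set $\cH$ of functions on $\R^p$, let $\cH\circ\psi_k$ be the set of functions $w\mapsto\E h(\psi_k(w))$, $h\in\cH$, on $A^k$.

Let $\cL_p$ be the set of indicators of half-spaces $\{\ell>0\}$, where $\ell$ is a non-constant affine function on $\R^p$. Let $\cL_{p,q}$ be the set of all Boolean functions of $q$ such indicators. Note that $\cL_{p,1}$ and $\cL_p$ have the same advantage. Decision trees and thresholded ReLU networks of a fixed size lie in $\cL_{p,q}$ for some $q$. Polynomial inequalities of a fixed degree become linear once the monomials are appended to the features.

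Ornstein's distance $\db(\mu,\nu)$ is the infimum of $\Pr(X_0\ne Y_0)$ over jointly stationary processes $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. It is a jointly convex metric on $\cS$, and
\begin{equation}\label{eq:db}
\|\mu|_k-\nu|_k\|\le k\,\db(\mu,\nu).
\end{equation}
A \emph{B-process} is a process of the form $X_t=f((U_{t+s})_{s\in\Z})$, where $f$ is a measurable $A$-valued function and $(U_t)$ is i.i.d.\ with values in a standard Borel space. Such processes are ergodic. Their distributions form a set $\cB\subset\cS$, which we always equip with $\db$. We use the classical fact that \emph{$(\cB,\db)$ is a complete metric space}; see \cite{Ornstein} and \cite[Section I.9 and Chapter IV]{Shields}.

Finally, $\Sph^n$ is the unit sphere of $\R^{n+1}$. The Borsuk--Ulam theorem \cite{Matousek} states that every continuous odd map $\Sph^n\to\R^l$ with $l\le n$ has a zero.

\section{A Borsuk--Ulam theorem for time-series distributions}\label{s:bu}
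We first consider one set of classifiers, with no time series involved.

\begin{definition}[width]
For a set $\cH$ of measurable $[0,1]$-valued functions on some space, and $n\ge0$, let
$$
\omega_n(\cH):=\sup_{(P_x)}\ \min_{x\in\Sph^n}d_\cH(P_x,P_{-x}),
$$
where the supremum is over all families $(P_x)_{x\in\Sph^n}$ of probability distributions on that space that are continuous in total variation.
\end{definition}

The width is non-increasing in $n$. A Markov kernel contracts total variation, so for every feature map
\begin{equation}\label{eq:comp}
\omega_n(\cH\circ\psi_k)\le\omega_n(\cH).
\end{equation}

By definition, a sphere of process distributions contains, for each $k$, an antipodal pair on which $\cH_k$ has advantage at most $\omega_n(\cH_k)$. The next theorem says that, after a small perturbation, one pair serves for infinitely many $k$.

\begin{theorem}\label{th:main}
For each $k\in\N$ let $\cH_k$ be any nonempty set of functions $A^k\to[0,1]$. Let $F:\Sph^n\to\cB$ be continuous and let $\epsilon>0$. Then there are $x\in\Sph^n$ and $\rho,\rho'\in\cB$ such that $\db(\rho,F(x))<\epsilon$, $\db(\rho',F(-x))<\epsilon$, and
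\begin{equation}\label{eq:main}
\liminf_{k\to\infty}d_{\cH_k}(\rho,\rho')\le\liminf_{k\to\infty}\omega_n(\cH_k).
\end{equation}
\end{theorem}

\begin{remark}
The perturbation is necessary. For a sphere of distinct mixing Markov chains, Theorem~\ref{th:one} below gives sets $\cH_k$ of width at most $1/(n+1)$ whose advantage tends to~$1$ on every antipodal pair.
\end{remark}

In the proof we take convex combinations of processes, and these are not ergodic. To return to $\cB$ we restart the process at random times, a variant of the independent blocking used in \cite[Chapter IV]{Shields}.

\begin{definition}[restarting]
Let $\mu\in\cS$ and $\theta\in(0,1)$. Let $(\xi_t)_{t\in\Z}$ be Bernoulli$(\theta)$ variables and let $(Z^t)_{t\in\Z}$ be sequences with distribution $\mu$, all independent. Put $\tau(t):=\max\{s\le t:\xi_s=1\}$. Then $R_\theta\mu$ is the distribution of the process $X_t:=Z^{\tau(t)}_{t-\tau(t)}$.
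\end{definition}

Thus the restarts cut $\Z$ into blocks, which are filled independently according to $\mu$. The process is a coding of the i.i.d.\ sequence $(\xi_t,Z^t)$, so $R_\theta\mu\in\cB$.

\begin{lemma}\label{l:restart}
For $\mu,\nu\in\cS$ and $\theta\in(0,1)$ the following statements hold.
\begin{itemize}
\item[(a)] $\|(R_\theta\mu)|_k-\mu|_k\|\le k\theta$.
\item[(b)] $\db(R_\theta\mu,R_\theta\nu)\le\db(\mu,\nu)$.
\item[(c)] $R_\theta$ is continuous from $\cS$ with the weak topology to $(\cB,\db)$.
\item[(d)] $\db(R_\theta\rho,\rho)\to0$ as $\theta\to0$, uniformly for $\rho$ in any compact subset of $\cB$.
\end{itemize}
In particular, $\cB$ is separable.
\end{lemma}
\begin{proof}
(a) Given that there is no restart at times $2,\dots,k$, the word $X_{1..k}$ has distribution $\mu|_k$.

(b) Use the same restarts for both processes, and draw the pairs of sequences $Z^t$ from a stationary coupling of $\mu$ and $\nu$.

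(c) Use the same restarts, and couple each pair of sequences so that their coordinates $0,\dots,k-1$ all agree with probability $1-\|\mu|_k-\nu|_k\|$. The result is a coding of an i.i.d.\ sequence, hence stationary. Therefore $\db(R_\theta\mu,R_\theta\nu)\le\|\mu|_k-\nu|_k\|+(1-\theta)^k$ for every $k$.

(d) First let $\rho$ be the distribution of $X_t=f(U_{t-s..t+s})$ for some finite $s$. Take restarts independent of $U$. For each block $B$, let $U^B$ agree with $U$ on $B$ and consist of fresh independent copies elsewhere. Put $X'_t:=f(U^B_{t-s..t+s})$ for $t\in B$. Given the restarts, the sequences $U^B$ are independent copies of $U$, so $X'\sim R_\theta\rho$. The pair $(X,X')$ is stationary, and $X_0=X_0'$ unless there is a restart in $(-s,s]$. Hence $\db(R_\theta\rho,\rho)\le2s\theta$.

Such $\rho$ are dense in $\cB$, since a measurable $A$-valued function of $U$ is a limit in probability of functions of finitely many coordinates. By (b), the functions $\rho\mapsto\db(R_\theta\rho,\rho)$ are 2-Lipschitz, and (d) follows.

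By (c) and (d), the set $\bigcup_{j\ge2}R_{1/j}(\cS)$ is $\sigma$-compact and dense in $\cB$, which gives separability.
\end{proof}

The proof of the theorem uses two standard devices: convergence of sets through their distance functions (Wijsman convergence \cite{Beer}), and general position through Baire's theorem, as in the theory of Z-sets \cite{vanMill}. We construct a limit $L$ of the sets of confusable pairs. Every sphere meets $L$, but a generic sphere avoids those points of $L$ at which \eqref{eq:main} fails.

\begin{proof}[Proof of Theorem~\ref{th:main}]
On $\cS^2$ use the maximum of the two $\db$-distances, again denoted by $\db$. For $z=(\mu,\nu)$ put $g_k(z):=d_{\cH_k}(\mu,\nu)$. This function is convex and continuous, and it does not change when $\mu$ and $\nu$ are swapped. For a map $G:\Sph^n\to\cS$ write $\hat G(x):=(G(x),G(-x))$. Let $\cF$ be the space of continuous maps $\Sph^n\to\cB$ with the uniform metric; it is complete. Let $a$ be the right-hand side of \eqref{eq:main}.

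\emph{Step 1: the limit set.} Define
$$
W_k:=\{z\in\cS^2:g_k(z)\le\omega_n(\cH_k)\},\qquad \delta_k(z):=\db(z,W_k).
$$
The set $W_k$ is convex and symmetric, and it contains the diagonal. The functions $\delta_k$ are 1-Lipschitz and bounded by 1, and $\cB^2$ is separable. So there is an infinite set $K\subset\N$ along which $\omega_n(\cH_k)\to a$ and $\delta_k$ converges on $\cB^2$, uniformly on compact sets, to a symmetric 1-Lipschitz function $\delta$. Let $L:=\{z\in\cB^2:\delta(z)=0\}$.

Take any $G\in\cF$. By \eqref{eq:db} the family $G(x)|_k$ is continuous in total variation, so the definition of the width gives $\min_x\delta_k(\hat G(x))=0$ for every $k$. Passing to the limit, we obtain
\begin{equation}\label{eq:meet}
\hat G(\Sph^n)\cap L\ne\emptyset\qquad\text{for every }G\in\cF.
\end{equation}

\emph{Step 2: reduction to a density statement.} For $N\in\N$ define
$$
E_N:=\{z\in L:\ g_k(z)\ge a+1/N\text{ for all }k\in K,\ k\ge N\},\qquad
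\cU_N:=\{G\in\cF:\hat G(\Sph^n)\cap E_N=\emptyset\}.
$$
Since $E_N$ is closed and $\Sph^n$ is compact, $\cU_N$ is open. We show below that it is dense. Baire's theorem then gives $G\in\bigcap_N\cU_N$ at distance less than $\epsilon$ from $F$. By \eqref{eq:meet} there is $x$ with $(\rho,\rho'):=\hat G(x)\in L$. This pair lies in no $E_N$. Hence for every $N$ there is $k\ge N$ with $g_k(\rho,\rho')<a+1/N$, which is \eqref{eq:main}.

\emph{Step 3: a nearby family of confusable pairs.} To prove density, fix $N$, $G\in\cF$ and $\eta>0$. Put
$$
c:=\frac1{4N},\qquad \gamma:=\frac{c^2\eta}{10},\qquad u(x):=\delta(\hat G(x)).
$$
The function $u$ is continuous and even. Fix $k\in K$, $k\ge N$, such that $\omega_n(\cH_k)\le a+c$ and $|\delta_k-\delta|\le\gamma$ on $\hat G(\Sph^n)$.

Choose a finite set $Y=-Y\subset\Sph^n$ and a continuous partition of unity $(\lambda_y)_{y\in Y}$ such that $\lambda_{-y}(-x)=\lambda_y(x)$, and $\db(\hat G(x),\hat G(y))\le\gamma$ whenever $\lambda_y(x)>0$. (For small $s$, take a symmetric $s$-net and $\lambda_y(x)$ proportional to $\max\{0,2s-|x-y|\}$.) For each antipodal pair $\{y,-y\}\subset Y$ choose $(v_y,v_{-y})\in W_k$ with
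$$
\db\big((v_y,v_{-y}),\hat G(y)\big)\le\delta_k(\hat G(y))+\gamma.
$$
By symmetry, the same holds with $y$ replaced by $-y$. If $\lambda_y(x)>0$, then
$$
\db\big((v_y,v_{-y}),\hat G(x)\big)\le\delta_k(\hat G(y))+2\gamma\le u(y)+3\gamma\le u(x)+4\gamma.
$$
Let $V(x):=\sum_y\lambda_y(x)v_y$, so that $\hat V(x)=\sum_y\lambda_y(x)(v_y,v_{-y})$. The convexity of $W_k$ and of $\db$ gives, for all $x$,
\begin{equation}\label{eq:V}
g_k(\hat V(x))\le a+c,\qquad \db(\hat V(x),\hat G(x))\le u(x)+4\gamma.
\end{equation}

\emph{Step 4: moving towards this family.} By Lemma~\ref{l:restart}(d) we can choose $\theta$ such that $2k\theta\le c$ and $\db(R_\theta G(x),G(x))\le\gamma$ for all $x$. Define
$$
t(x):=\max\{0,1-u(x)/\eta\},\qquad M(x):=(1-t(x))G(x)+t(x)V(x),\qquad G_1(x):=R_\theta M(x).
$$
The map $M$ is weakly continuous, so $G_1\in\cF$ by Lemma~\ref{l:restart}(c). Since $t$ is even, $\hat M=(1-t)\hat G+t\hat V$. From Lemma~\ref{l:restart}(b), convexity and \eqref{eq:V} we get
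\begin{equation}\label{eq:move}
\db(\hat G_1(x),\hat G(x))\le\db(\hat M(x),\hat G(x))+\gamma\le t(x)u(x)+5\gamma.
\end{equation}
Here $tu\le\eta/4$ and $5\gamma\le\eta/2$, so $G_1$ is within $\eta$ of $G$. It remains to check that $\hat G_1(x)\notin E_N$ for each $x$.

If $u(x)\le c\eta$, then $1-t(x)\le c$. By Lemma~\ref{l:restart}(a), convexity and \eqref{eq:V},
$$
g_k(\hat G_1(x))\le g_k(\hat M(x))+2k\theta\le(1-t(x))+(a+c)+c\le a+3c<a+1/N.
$$
As $k\in K$ and $k\ge N$, the point $\hat G_1(x)$ is not in $E_N$.

If $u(x)>c\eta$, then $1-t(x)>c$. Since $\delta$ is 1-Lipschitz, \eqref{eq:move} gives
$$
\delta(\hat G_1(x))\ge(1-t(x))u(x)-5\gamma>c^2\eta-5\gamma>0,
$$
so $\hat G_1(x)$ is not even in $L$. Thus $G_1\in\cU_N$, and $\cU_N$ is dense.
\end{proof}

We will use the theorem in the following form, in which the initial family need not be ergodic.

\begin{corollary}\label{c:marg}
Let $\cH_k$ be as in Theorem~\ref{th:main}, let $F:\Sph^n\to\cS$ be weakly continuous, and let $r\in\N$, $\epsilon>0$. Then there are $x\in\Sph^n$ and $\rho,\rho'\in\cB$ that satisfy \eqref{eq:main}, $\|\rho|_r-F(x)|_r\|<\epsilon$ and $\|\rho'|_r-F(-x)|_r\|<\epsilon$.
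\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} to $R_\theta\circ F$, where $r\theta<\epsilon/2$, with $\epsilon/(2r)$ in place of $\epsilon$. Then use \eqref{eq:db} and Lemma~\ref{l:restart}(a).
\end{proof}

\section{Bounding the width of linear classifiers}\label{s:width}
By \eqref{eq:comp}, the feature maps play no further role: it is enough to bound the width of the classifiers on $\R^p$.

\begin{lemma}\label{l:width}
For all $p,q,n\ge1$ the following bounds hold.
\begin{itemize}
\item[(a)] $\omega_n(\cL_1)\le1/(n+1)$.
\item[(b)] $\omega_p(\cL_p)\le p/(p+1)$.
\item[(c)] $\omega_n(\cL_{p,q})\le2q\,n^{-c_p}$, where $c_p>0$ depends only on $p$.
\end{itemize}
\end{lemma}

\begin{remark}
Part (b) is a version with errors of the topological lower bound on sign-rank (cf.\ \cite{CMW,FHV}). Part (c) rests on partitions of which every hyperplane cuts only a small part, an idea that goes back to \cite{YY}. We need partitions that depend continuously on the measure. We obtain them by repeatedly putting the measure in radial isotropic position \cite{Tyler,Forster}, a step that was used for point location in \cite{KLM}.
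\end{remark}

\begin{proof}
We first show that each $P_x$ may be assumed to have a positive density. Let $\cH$ be one of the three classes, and let $P^s_x$ be the convolution of $P_x$ with the centred Gaussian distribution of covariance $s\,\mathrm{Id}$. Fix $x$, and let $h\in\cH$ be defined by half-spaces $\{\ell_i>0\}$. Replacing these by $\{\ell_i>e\}$ gives functions $h_e\in\cH$ that converge pointwise to $h$ as $e\downarrow0$. For all but countably many $e$, the function $h_e$ is continuous $(P_x+P_{-x})$-almost everywhere. Therefore
$$
d_\cH(P_x,P_{-x})\le\liminf_{s\to0}d_\cH(P^s_x,P^s_{-x}).
$$
Convolution contracts total variation, so the functions of $x$ on the right are equicontinuous. Hence the same inequality holds for the minima over $x$, and it suffices to consider the smoothed families.

(a) The quantiles of $P_x$ at the levels $j/(n+1)$, $j=1..n$, depend continuously on $x$. By the Borsuk--Ulam theorem, for some $x$ they coincide with those of $P_{-x}$. The two distribution functions then differ by at most $1/(n+1)$ everywhere.

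(b) Suppose that $d_{\cL_p}(P_x,P_{-x})>p/(p+1)+\gamma$ for all $x$ and some $\gamma>0$. For an affine function $\ell$ put
$$
e(x,\ell):=P_x(\ell\le0)+P_{-x}(\ell\ge0),
$$
and note that $e(-x,-\ell)=e(x,\ell)$. Hyperplanes are null sets, so for each $x$ there is $\ell$ with $e(x,\ell)<1/(p+1)-\gamma$.

Take a centrally symmetric triangulation of $\Sph^p$ so fine that $\|P_x-P_v\|\le\gamma/2$ whenever $x$ and $v$ lie in one simplex. To each vertex $v$ assign $\ell_v$ with $e(v,\ell_v)<1/(p+1)-\gamma$, in such a way that $\ell_{-v}=-\ell_v$. Interpolating by barycentric coordinates gives a continuous odd map $x\mapsto\ell_x$. If $\ell_x(y)\le0$, then $\ell_v(y)\le0$ for one of the $p+1$ vertices $v$ of a simplex containing $x$, and likewise for the opposite inequality. Summing over these vertices, we get
$$
e(x,\ell_x)\le\sum_v e(x,\ell_v)<1\qquad\text{for all }x.
$$
By the Borsuk--Ulam theorem, the linear part of $\ell_x$ vanishes at some $x$. But $e(x,\ell)\ge1$ for a constant $\ell$, which is a contradiction.

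(c) Identify $y\in\R^p$ with $(y,1)/|(y,1)|\in\Sph^p$. Half-spaces then take the form $\{\langle w,y\rangle>0\}$ with $w\ne0$, and the $P_x$ are absolutely continuous with respect to the uniform distribution $\sigma$ on $\Sph^p$.

We use Tyler's theorem (\cite{Tyler}; see also \cite[Section 4]{DPS}): for every finite non-zero measure $\nu\ll\sigma$ there is a unique symmetric positive definite matrix $T_\nu$ of trace 1 such that the map $u_\nu(y):=T_\nu y/|T_\nu y|$ satisfies
\begin{equation}\label{eq:iso}
\int u_\nu u_\nu^\top\,d\nu=\frac{\nu(\Sph^p)}{p+1}\,\mathrm{Id}.
\end{equation}
The matrix $T_\nu$ is continuous in $\nu$ with respect to total variation. Indeed, let $\nu_i\to\nu$, and let $T$ be a limit point of $T_{\nu_i}$. Since $T\neq0$, its kernel is $\nu$-null, so by dominated convergence the map $y\mapsto Ty/|Ty|$ satisfies \eqref{eq:iso}. This forces $T$ to be invertible, and thus $T=T_\nu$.

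Put $\beta:=1/(2p+2)$. By \eqref{eq:iso}, for every unit vector $w'$ the function $\langle w',u_\nu\rangle^2\le1$ has $\nu$-average $2\beta$. Hence
\begin{equation}\label{eq:band}
\nu\big(\langle w',u_\nu\rangle^2\le\beta\big)\le(1-\beta)\,\nu(\Sph^p).
\end{equation}
Fix a continuous partition of unity $\chi_1,\dots,\chi_b$ on $\Sph^p$ whose supports have diameter at most $\sqrt\beta$; here $b\ge2$ depends only on $p$. Let $j:=\lfloor\log_bn\rfloor$, let $\gamma>0$, and let $\nu_x:=(P_x+P_{-x})/2$. For strings $I$ over $\{1,\dots,b\}$ define functions on $\Sph^p$ by
$$
f^x_\emptyset:=1,\qquad f^x_{Ii}:=f^x_I\cdot(\chi_i\circ u_\nu),\quad\text{where }\nu=f^x_I\nu_x+\gamma\sigma.
$$
By induction, $f^x_I(y)$ is jointly continuous in $(x,y)$ and even in $x$, and the functions of each level sum to~1. The map $x\mapsto(P_xf^x_I-P_{-x}f^x_I)_{|I|=j}$ is continuous and odd, and $b^j\le n$. So it has a zero $x$, which we fix and drop from the superscripts. Thus
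\begin{equation}\label{eq:bal}
P_xf_I=P_{-x}f_I=\nu_xf_I\qquad\text{whenever }|I|=j.
\end{equation}

Say that $w$ \emph{cuts} $I$ if the indicator of $\{\langle w,y\rangle>0\}$ is not constant on $\{f_I>0\}$. If $w$ cuts $Ii$, then it cuts $I$. Let $\nu=f_I\nu_x+\gamma\sigma$ and $w':=T_\nu^{-1}w/|T_\nu^{-1}w|$, so that $\langle w',u_\nu(y)\rangle$ has the sign of $\langle w,y\rangle$. If $w$ cuts $Ii$, then $\langle w',\cdot\rangle$ takes both a positive and a non-positive value on the support of $\chi_i$. Its square is then at most $\beta$ on that support. By \eqref{eq:band},
$$
\sum_{i:\ w\text{ cuts }Ii}\nu_xf_{Ii}\le(1-\beta)(\nu_xf_I+\gamma).
$$
Iterating, we find that the sum of $\nu_xf_I$ over the strings of length $j$ cut by $w$ is at most $(1-\beta)^j+\gamma jb^j$.

Now let $h\in\cL_{p,q}$ and $|I|=j$. If none of the $q$ half-spaces defining $h$ cuts $I$, then $P_x(hf_I)=P_{-x}(hf_I)$ by \eqref{eq:bal}. Otherwise, both numbers lie in $[0,\nu_xf_I]$. Summing over $I$ gives
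$$
|P_xh-P_{-x}h|\le q\big((1-\beta)^j+\gamma jb^j\big).
$$
Since $\gamma$ is arbitrary, $\omega_n(\cL_{p,q})\le q(1-\beta)^j$. This gives (c) with $c_p:=-\log_b(1-\beta)$.
\end{proof}

\section{The number of features}\label{s:num}
We begin with pairs of distributions that differ in a marginal of a given order $r$. Put
$$
m_r:=|A|^r-|A|^{r-1}.
$$
This is the dimension of the polytope $\{\mu|_r:\mu\in\cS\}$. Indeed, a distribution on $A^r$ extends to a stationary Markov chain exactly when its first and last $r-1$ letters have the same distribution. Such distributions are the non-negative circulations of total mass 1 on the de Bruijn graph. This graph is connected, has $|A|^{r-1}$ vertices and $|A|^r$ edges, and carries a strictly positive circulation.

\begin{definition}[best worst-case advantage]
Let
$$
\kappa(p,r):=\sup_{(\psi_k)}\ \inf_{\rho,\rho'}\ \liminf_{k\to\infty}d_{\cL_p\circ\psi_k}(\rho,\rho'),
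$$
where the supremum is over all sequences of feature maps $\psi_k:A^k\to\R^p$, and the infimum is over all stationary ergodic $\rho,\rho'$ with $\rho|_r\ne\rho'|_r$.
\end{definition}

\begin{theorem}\label{th:exact}
If $p\ge m_r$, then $\kappa(p,r)=1$, and this value is attained by word frequencies. If $p<m_r$, then
$$
\frac p{m_r}\le\kappa(p,r)\le\frac p{p+1}.
$$
Moreover, $\kappa(1,r)=1/m_r$. The upper bounds remain true if the infimum is restricted to B-processes.
\end{theorem}

Thus the error can be made to vanish if and only if $p\ge m_r$. For binary series this means $2^{r-1}$ features. The two bounds coincide for $p=m_r-1$. For $1<p<m_r-1$ we do not know the exact value.

\begin{proof}
Write $m=m_r$. We start with the lower bounds, for which we may assume $p\le m$. Choose words $w_1,\dots,w_m\in A^r$ whose probabilities determine $\mu|_r$ for $\mu\in\cS$. Let $f=(f_1,\dots,f_m)$ be the vector of their frequencies in the window $X_{1..k}$.

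Take affine functions $\ell_1,\dots,\ell_m$ on $\R^p$ in general position: any $p$ of them have linearly independent linear parts, and no $p+1$ have a common zero. Let $s>0$. For a $p$-element set $I\subset\{1,\dots,m\}$ and $z\in[0,1]^m$, let $y_I(z)$ be the point with $\ell_j(y_I(z))=sz_j$ for all $j\in I$. If $s$ is small enough, then for $j\notin I$ the number $\ell_j(y_I(z))$ has absolute value greater than $s$, and its sign does not depend on $z$. Define $\psi_k:=y_I(f)$, where $I$ is chosen uniformly at random. For $p=m$ there is no randomness, and one can simply take $\psi_k=f$.

If $\rho|_r\ne\rho'|_r$, then some $c\in(0,1)$ lies strictly between $\rho(w_j)$ and $\rho'(w_j)$, for some $j$. Consider the half-space $\{\ell_j>sc\}$. When $j\notin I$, whether it contains $\psi_k$ does not depend on the data. When $j\in I$, which happens with probability $p/m$, it contains $\psi_k$ exactly when $f_j>c$. By the ergodic theorem, its advantage tends to $p/m$.

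For the upper bounds let $1\le n\le m-1$. Choose $\pi_0,\dots,\pi_{n+1}\in\cS$ with affinely independent $r$-dimensional marginals. Embed $\Sph^n$ in the simplex of weights on these $n+2$ distributions, and let $F(x)$ be the corresponding mixture. Then
$$
\epsilon:=\tfrac12\min_x\|F(x)|_r-F(-x)|_r\|>0.
$$
For any feature maps, Corollary~\ref{c:marg} and \eqref{eq:comp} give $\rho,\rho'\in\cB$ with $\rho|_r\ne\rho'|_r$ and
$$
\liminf_{k\to\infty} d_{\cL_p\circ\psi_k}(\rho,\rho')\le\omega_n(\cL_p).
$$
For $p<m$, take $n=p$ and use Lemma~\ref{l:width}(b). For $p=1<m$, take $n=m-1$ and use Lemma~\ref{l:width}(a).
\end{proof}

Next we let the order $r$ vary, and we allow nonlinear classifiers of bounded complexity. In this case no positive advantage can be guaranteed, even on pairs that are very far apart.

\begin{theorem}\label{th:zero}
For all $p,q\in\N$ and $\epsilon>0$ there is $r\in\N$ with the following property. For every sequence of feature maps $\psi_k:A^k\to\R^p$ there are B-processes $\rho,\rho'$ such that
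$$
\|\rho|_r-\rho'|_r\|>1-\epsilon\qquad\text{and}\qquad\liminf_{k\to\infty}d_{\cL_{p,q}\circ\psi_k}(\rho,\rho')<\epsilon.
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{l:width}(c) there is $n$ with $\omega_n(\cL_{p,q})<\epsilon$. Let $\pi_i^+,\pi_i^-$, $i=0..n$, be the uniform distributions on $2n+2$ distinct periodic orbits of the shift, and let $r$ be a common period. A word of length $r$ occurs in at most one of these orbits, so the $r$-dimensional marginals have disjoint supports. For $x\in\Sph^n$ put
$$
F(x):=\sum_{i:\,x_i>0}x_i^2\pi_i^++\sum_{i:\,x_i<0}x_i^2\pi_i^-.
$$
This map is weakly continuous, and $\|F(x)|_r-F(-x)|_r\|=1$ for all $x$. Apply Corollary~\ref{c:marg} with $\epsilon/2$, together with \eqref{eq:comp}.
\end{proof}

\begin{remark}
The lower limit cannot be replaced by the upper one. Let a single feature be the frequency of one word, and let each word be used for infinitely many $k$. Then the advantage has upper limit~1 on every pair of distinct ergodic distributions.
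\end{remark}

We can now say exactly when the summands of the telescope distance can be made to tend to their largest value.

\begin{corollary}
Let $p_k$ be positive integers. Feature maps $\psi_k:A^k\to\R^{p_k}$ such that $d_{\cL_{p_k}\circ\psi_k}(\rho,\rho')\to1$ for all distinct stationary ergodic $\rho,\rho'$ exist if and only if $p_k\to\infty$.
\end{corollary}
\begin{proof}
If $p_k\to\infty$, enumerate all words and use the frequencies of the first $p_k$ of them. Otherwise $p_k$ takes some value $p$ infinitely often, so $\liminf_k\omega_p(\cL_{p_k}\circ\psi_k)\le p/(p+1)$. Apply Corollary~\ref{c:marg} with $\epsilon=1/2$ to the family $F$ of the preceding proof, with $n=p$.
\end{proof}

A function $J$ from a class of processes to $\R^p$ is \emph{finitely observable} \cite{OW07,GH} if there are maps $\psi_k:A^k\to\R^p$ such that $\psi_k(X_{1..k})\to J(\rho)$ in probability for every $\rho$ in the class. Such functions may be discontinuous; an example is the indicator of $\rho(w)>0$ for a word $w$. Nevertheless, on $\cB$ they obey the same dimension bound as continuous functions.

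\begin{corollary}\label{c:fo}
If $J:\cB\to\R^p$ is finitely observable and $p<m_r$, then $J(\rho)=J(\rho')$ for some $\rho,\rho'\in\cB$ with $\rho|_r\ne\rho'|_r$. In particular, no finitely observable function with values in a Euclidean space is injective on $\cB$.
\end{corollary}
\begin{proof}
Use the estimators as features. If $J(\rho)\ne J(\rho')$, then a half-space that strictly separates these two points has advantage tending to 1. So the pair provided by the upper bound in Theorem~\ref{th:exact} must have $J(\rho)=J(\rho')$.
\end{proof}

\section{The three-sample problem and clustering}\label{s:three}
In the three-sample problem one observes a sample $X$ from $\rho$, a sample $Y$ from $\rho'\ne\rho$, and a sample $Z$ from one of the two, and has to name the source of $Z$. We take the samples independent and of length $k$. A test is \emph{consistent} on the pair $\rho,\rho'$ if both of its error probabilities tend to zero.

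Fix feature maps $\psi_k:A^k\to\R^p$. A \emph{$(p,q)$-test} chooses $h\in\cL_{p,q}$ as an arbitrary function of $X$ and $Y$, and attributes $Z$ to $\rho$ when $h(\psi_k(Z))=1$. For example, the \emph{nearest-neighbour rule} attributes $Z$ to $\rho$ when
$$
|\psi_k(Z)-\psi_k(X)|\le|\psi_k(Z)-\psi_k(Y)|
$$
in the Euclidean norm. It is a $(p,1)$-test.

The clustering results of \cite{RM} rest on \emph{strict separation}: each sample is closer to all samples from its own distribution than to any other sample. Say that the features \emph{separate clusters} on $\rho,\rho'$ if, for any fixed number of independent samples of length $k$ from these distributions, the feature vectors have this property with probability tending to 1.

\begin{theorem}\label{th:three}
(i) For every $(p,q)$-test and every $\epsilon>0$ there are distinct B-processes on which the sum of the two error probabilities exceeds $1-\epsilon$ for infinitely many $k$.

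(ii) Feature maps to $\R^p$ that make the nearest-neighbour rule consistent on all stationary ergodic pairs with $\rho|_r\ne\rho'|_r$ exist if and only if $p\ge m_r$. The same holds for feature maps that separate clusters on all such pairs.
\end{theorem}
\begin{proof}
The classifier $h$ is independent of $\psi_k(Z)$, and its distribution is the same under both hypotheses. Conditioning on $h$, we see that the sum of the two error probabilities is at least $1-d_{\cL_{p,q}\circ\psi_k}(\rho,\rho')$. Thus (i) follows from Theorem~\ref{th:zero}.

By the same inequality and Theorem~\ref{th:exact}, consistency of the nearest-neighbour rule requires $p\ge m_r$. Features that separate clusters make this rule consistent, so they require $p\ge m_r$ as well. Conversely, the vector of $m_r$ frequencies from the proof of Theorem~\ref{th:exact} converges almost surely, with different limits under $\rho$ and $\rho'$. Hence it separates clusters.
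\end{proof}

This does not conflict with the consistency theorems of \cite{RM}. The empirical telescope distance uses a number of statistics of each sample that grows with the sample length, so the resulting test is not of the above form.

\section{Known speed of mixing}\label{s:mix}
The lower bounds rely on processes whose frequencies may converge arbitrarily slowly. We now show that they fail completely once a rate is prescribed. For $\rho\in\cS$ let
$$
\alpha(\rho,t):=\sup\big\{|\rho(B\cap C)-\rho(B)\rho(C)|:\ B\in\sigma(X_{-\infty..0}),\ C\in\sigma(X_{t..\infty})\big\}.
$$
This is the coefficient defined in \cite[Section 7]{RM}, where it is denoted by $\beta$.

\begin{theorem}\label{th:one}
There is an injective function $J:\cS\to[0,1]$ with the following property. For every sequence of positive numbers $a_t\to0$ there are deterministic maps $\psi_k:A^k\to[0,1]$ such that $\psi_k(X_{1..k})\to J(\rho)$ in probability whenever $\alpha(\rho,t)=O(a_t)$. Consequently, on any two distinct distributions of this kind, thresholds on the single feature $\psi_k$ have advantage tending to 1, and this feature separates clusters.
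\end{theorem}

\begin{remark}
The choice $a_t=1/\log(t+1)$ covers all polynomial and geometric rates at once. The proof uses slowly shrinking thresholds, a device from \cite{Cover,DP} that was applied to dependent data in \cite{Nobel}.
\end{remark}

\begin{proof}
Enumerate all pairs $(w_j,c_j)$ consisting of a word and a rational number, and put
$$
J(\rho):=\sum_{j\ge1}3^{-j}\,\mathbb I\{\rho(w_j)>c_j\}.
$$
The ternary digits of $J(\rho)$ determine the probability of every word, so $J$ is injective. Let $f_k(w)$ be the frequency of $w$ in $X_{1..k}$, set to zero if $w$ is longer than $k$. Define
$$
v_k:=\frac1k\Big(1+\sum_{t=1}^ka_t\Big),\qquad
\psi_k:=\sum_{j\ge1}3^{-j}\,\mathbb I\{f_k(w_j)>c_j+v_k^{1/3}\}.
$$
Note that $v_k\to0$. Let $w$ have length $l$. The indicators of its occurrences at two positions $s\ge l$ apart have covariance at most $\alpha(\rho,s-l+1)$. Therefore, for $k\ge2l$,
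$$
\operatorname{Var}f_k(w)\le\frac4k\Big(l+\sum_{t=1}^k\alpha(\rho,t)\Big)=O(v_k).
$$
By Chebyshev's inequality, $|f_k(w)-\rho(w)|\le v_k^{1/3}$ with probability tending to 1. Hence each digit of $\psi_k$ converges in probability to the corresponding digit of $J(\rho)$, including the case $\rho(w_j)=c_j$. Since the weights $3^{-j}$ are summable, $\psi_k\to J(\rho)$ in probability. The remaining statements follow because $J$ is injective.
\end{proof}

By Corollary~\ref{c:fo}, neither this function nor any other injective function with values in $\R^p$ can be consistently estimated on all B-processes.

\begin{thebibliography}{99}\small

\bibitem{Beer}
G.~Beer.
\newblock {\em Topologies on Closed and Closed Convex Sets}.
\newblock Kluwer, 1993.

\bibitem{CCMY}
Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff.
\newblock Local Borsuk--Ulam, stability, and replicability.
\newblock In {\em STOC}, 2024.

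\bibitem{CMW}
B.~Chornomaz, S.~Moran, and T.~Waknine.
\newblock Spherical dimension.
\newblock In {\em COLT}, 2025.

\bibitem{Cover}
T.~M. Cover.
\newblock On determining the irrationality of the mean of a random variable.
\newblock {\em The Annals of Statistics}, 1:862--871, 1973.

\bibitem{DP}
A.~Dembo and Y.~Peres.
\newblock A topological criterion for hypothesis testing.
\newblock {\em The Annals of Statistics}, 22:106--117, 1994.

\bibitem{DHM}
R.~DeVore, R.~Howard, and C.~Micchelli.
\newblock Optimal nonlinear approximation.
\newblock {\em Manuscripta Mathematica}, 63:469--478, 1989.

\bibitem{DPS}
L.~D\"umbgen, M.~Pauly, and T.~Schweizer.
\newblock M-functionals of multivariate scatter.
\newblock {\em Statistics Surveys}, 9:32--105, 2015.

\bibitem{Forster}
J.~Forster.
\newblock A linear lower bound on the unbounded error probabilistic communication complexity.
\newblock {\em Journal of Computer and System Sciences}, 65:612--625, 2002.

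\bibitem{FHV}
F.~Frick, K.~Hosseini, and A.~Vasileuski.
\newblock A $\Z_2$-topological framework for sign-rank lower bounds.
\newblock arXiv:2604.01510, 2026.

\bibitem{GH}
Y.~Gutman and M.~Hochman.
\newblock On processes which cannot be distinguished by finite observation.
\newblock {\em Israel Journal of Mathematics}, 164:265--284, 2008.

\bibitem{KLM}
D.~Kane, S.~Lovett, and S.~Moran.
\newblock Generalized comparison trees for point-location problems.
\newblock In {\em ICALP}, 2018.

\bibitem{Lubba}
C.~H. Lubba, S.~S. Sethi, P.~Knaute, S.~R. Schultz, B.~D. Fulcher, and N.~S. Jones.
\newblock catch22: CAnonical Time-series CHaracteristics.
\newblock {\em Data Mining and Knowledge Discovery}, 33:1821--1852, 2019.

\bibitem{Matousek}
J.~Matou\v sek.
\newblock {\em Using the Borsuk--Ulam Theorem}.
\newblock Springer, 2003.

\bibitem{vanMill}
J.~van Mill.
\newblock {\em Infinite-Dimensional Topology: Prerequisites and Introduction}.
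\newblock North-Holland, 1989.

\bibitem{Nobel}
A.~B. Nobel.
\newblock Hypothesis testing for families of ergodic processes.
\newblock {\em Bernoulli}, 12:251--269, 2006.

\bibitem{Ornstein}
D.~S. Ornstein.
\newblock {\em Ergodic Theory, Randomness, and Dynamical Systems}.
\newblock Yale University Press, 1974.

\bibitem{OW90}
D.~S. Ornstein and B.~Weiss.
\newblock How sampling reveals a process.
\newblock {\em The Annals of Probability}, 18:905--930, 1990.

\bibitem{OW07}
D.~S. Ornstein and B.~Weiss.
\newblock Entropy is the only finitely observable invariant.
\newblock {\em Journal of Modern Dynamics}, 1:93--105, 2007.

\bibitem{Ryabko10}
D.~Ryabko.
\newblock Discrimination between B-processes is impossible.
\newblock {\em Journal of Theoretical Probability}, 23:565--575, 2010.

\bibitem{RM}
D.~Ryabko and J.~Mary.
\newblock Reducing statistical time-series problems to binary classification.
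\newblock In {\em NIPS}, 2012. arXiv:1210.6001.

\bibitem{Shalizi}
C.~R. Shalizi.
\newblock A note on simulation-based inference by matching random features.
\newblock arXiv:2111.09220, 2021.

\bibitem{Shields}
P.~Shields.
\newblock {\em The Ergodic Theory of Discrete Sample Paths}.
\newblock American Mathematical Society, 1996.

\bibitem{Tyler}
D.~E. Tyler.
\newblock A distribution-free M-estimator of multivariate scatter.
\newblock {\em The Annals of Statistics}, 15:234--251, 1987.

\bibitem{YY}
A.~C. Yao and F.~F. Yao.
\newblock A general approach to $d$-dimensional geometric queries.
\newblock In {\em STOC}, 1985.

\bibitem{Yao26}
S.~Yao.
\newblock Independence is not always consistently testable.
\newblock arXiv:2608.07860, 2026.

\end{thebibliography}
\end{document}
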